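# Modified Continuous Newton Method in the Presence of Singular Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Airapetyan's modification (MCNM) of the continuous Newton method computes the inverse derivative by a second differential equation with a gain $\rho$. His convergence theorem requires the derivative to be invertible in a whole ball. Here the trajectory is allowed to meet singular points. The operator is a $C^\infty$ compact perturbation of an invertible linear operator in Hilbert space, with at most countable fibres. The initial point lies in a bounded component $D$ of a sublevel set of the residual norm. We prove that MCNM converges to a root and to the inverse derivative there, from all such initial data and for all sufficiently large $\rho$, if and only if no singular point in $D$ is stationary for the residual. The convergence is exponential. The proof shows that, as $\rho\to\infty$, the trajectories converge along subsequences to Newton trajectories continued through the singular set. For a complex polynomial with simple critical points, we prove convergence to a root for every gain and almost all initial data.

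AMS: 65J15, 58C15, 34E15

KEY WORDS: Continuous Newton method, singular point, Fredholm operator, exponential convergence, Sard's theorem.

## 1 Introduction

Let $H$ be a real Hilbert space, $L(H)$ the space of bounded linear operators in it, and $\varphi$ a smooth nonlinear operator in $H$. The continuous Newton method (CNM) of Gavurin [7] seeks a root of the equation

$$\varphi(x)=0 \tag{1.1}$$

as the limit of the solution of the problem

$$\dot x=-\varphi'(x)^{-1}\varphi(x),\qquad x(0)=x_0. \tag{1.2}$$

Call a point $x$ *singular* if $\varphi'(x)$ has no bounded inverse. Call it *stationary* if $\varphi'(x)^*\varphi(x)=0$, that is, if it is a critical point of $\|\varphi\|^2$. A solution of (1.2) may end at a singular point in finite time. This can happen for an open set of initial points even when the root is the only stationary point (Example 3.3).

To save the cost of inversion, Airapetyan ([1], see also [2]) replaced (1.2) by the system (MCNM)

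$$\begin{cases}\dot x=-Y\varphi(x), & x(0)=x_0,\\ \dot Y=-\rho^2\,(A^*AY+YAA^*-2A^*), & Y(0)=Y_0,\end{cases} \tag{1.3}$$

where $A=\varphi'(x(t))$, $Y(t)\in L(H)$, and $\rho>0$ is the gain. Theorem 3.1 of [1] gives exponential convergence for large $\rho$. It assumes that $\varphi'$ has a uniformly bounded inverse in a ball, that $\varphi(x_0)$ is small compared with the radius, and that $\|\varphi'(x_0)Y_0-I\|<1$. Invertibility in a ball is also assumed for the one-sided variant in [11, Theorem 2.6]. It is not assumed in [10], where a different, regularized system is studied under a source condition. Related systems occur in control theory ([8]), and the two-sided equation for $Y$ has been proposed in robotics for coping with kinematic singularities ([16]).

The right-hand side of (1.3) contains no inverse, so nothing stops its solution where (1.2) breaks down. *Does it go on to a root?* We know of no convergence theorem for (1.3) that admits singular points on the way.

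Other methods have been designed for such points. Those of Branin and Smale ([5, 14]) reverse the Newton direction when the determinant changes sign, and a recent arclength method is given in [4]. Ben-Israel [3] uses the Moore–Penrose inverse. The Levenberg–Marquardt flow ([15]) decreases the residual by construction. All these methods solve a linear problem at each moment. System (1.3) solves none, its residual need not decrease, and near a singular point $Y$ need not approximate any inverse of $A$.

We show that, under Condition A below and for large gain, only the singular points that are also stationary can obstruct MCNM. No assumption is made on the corank or type of the singular points, and $Y_0$ is arbitrary. The main observation is that, although $Y$ may be large, the products $AY$ and $YA$ are bounded in the mean square independently of $\rho$.

Sect. 2 describes the limit $\rho\to\infty$. Sect. 3 contains the convergence criterion, an example, and a result for every gain in one complex variable. All theorems are proved in Sect. 4.

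## 2 Continuation of CNM beyond Singular Points

**Condition A.** *The operator $\varphi$ is $C^\infty$ in a neighborhood of a closed ball $B$, and*

*1) $\varphi=J+K$, where $J\in L(H)$ is boundedly invertible, the operators $K'(x)$ are compact, and $K(x_j)\to K(x)$, $K'(x_j)\to K'(x)$ in norm whenever $x_j\to x$ weakly in $B$;*

*2) for every $b\in H$ the equation $\varphi(x)=b$ has at most countably many solutions in $B$;*

*3) $D$ is a connected component of a set $\{x\in B:\|\varphi(x)\|\le \ell\}$ and does not meet the boundary of $B$.*

In $\mathbb R^n$ assumption 1) is automatic. Thus Condition A holds, with a large ball, for every sublevel component of a smooth proper map of $\mathbb R^n$ with finite fibres.

By 1), each $\varphi'(x)$ is a Fredholm operator of index zero. Denote by $P(x)$ the orthogonal projection onto its range.

**Definition 2.1** *A continuous curve $x(t)\in B$ is a generalized Newton trajectory if $\lambda(t)=\varphi(x(t))$ is absolutely continuous on compact intervals and*

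$$\dot\lambda(t)=-P(x(t))\lambda(t)\quad\text{for almost all } t. \tag{2.1}$$

Away from singular points (2.1) is equivalent to (1.2). In a region of constant rank it is the residual equation of the Newton flow with the Moore–Penrose inverse (cf. [3, 6]). In general $P(x)$ is discontinuous, so even the existence of a solution needs proof. It follows from (2.1) that

$$\frac{d}{dt}\|\lambda\|^2=-2\|P(x)\lambda\|^2. \tag{2.2}$$

Hence a generalized Newton trajectory that starts in $D$ remains in $D$.

**Theorem 2.2** *Let Condition A hold. Let $(x_j,Y_j)$ solve (1.3) with gains $\rho_j\to\infty$, where $x_j(0)\to x_0\in D$ and $\sup_j\|Y_j(0)\|<\infty$. Then*

*1) for every $T$ and all sufficiently large $j$, the solution exists on $[0,T]$ and $x_j(t)\in B$ there;*

*2) a subsequence of $x_j$ converges in norm, uniformly on bounded intervals, to a generalized Newton trajectory $x(t)$, $0\le t<\infty$, with $x(0)=x_0$;*

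*3) there are $t_i\to\infty$ such that $x(t_i)$ converges to a stationary point in $D$.*

The next theorem describes the limit at a fold on which CNM ends.

**Theorem 2.3** *Let Condition A hold and $\bar x\in D$. Suppose that the kernels of $\varphi'(\bar x)$ and $\varphi'(\bar x)^*$ are spanned by unit vectors $e$ and $\nu$, and that*

$$\big(\nu,\varphi''(\bar x)(e,e)\big)\,\big(\nu,\varphi(\bar x)\big)>0. \tag{2.3}$$

*Then in some neighborhood of $\bar x$ the singular points form a smooth hypersurface $\Sigma$. As long as a generalized Newton trajectory stays in this neighborhood,*

*1) it is uniquely determined by its initial point;*

*2) once it has reached $\Sigma$, it remains on $\Sigma$.*

**Remark 2.4** Uniqueness fails in general. For $\varphi(x)=x^2-1$ a trajectory may rest at $0$ for any time and then leave in either direction. When the trajectory from $x_0$ is unique, the whole sequence in Theorem 2.2 converges.

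## 3 Convergence of MCNM through Singular Points

**Condition B.** *$\varphi'(x)^*\varphi(x)\ne0$ at every singular point $x\in D$.*

**Theorem 3.1** *Let Conditions A and B hold, let $D_0\subset D$ be compact, and let $M>0$. Then there is $\rho_0$ such that, for $\rho\ge\rho_0$, $x_0\in D_0$ and $\|Y_0\|\le M$,*

*1) the solution of (1.3) exists on $[0,\infty)$ and $x(t)\in B$;*

*2) there is a nonsingular root $x^*\in D$ of (1.1) such that, as $t\to\infty$,*

$$\|x(t)-x^*\|=O(e^{-t}),\qquad \|Y(t)-\varphi'(x^*)^{-1}\|\to0. \tag{3.1}$$

*Conversely, if Condition A holds and Condition B fails, there are $x_0\in D$ and $Y_0\in L(H)$ for which 2) fails for every $\rho$.*

**Remark 3.2** a) One may take $Y_0=0$, so that no inversion is performed at all. In $\mathbb R^n$ one may take $D_0=D$.

b) The proof uses compactness and gives no formula for $\rho_0$. In the invertible case, Theorem 3.1 of [1] gives such a formula and needs neither compactness nor infinite smoothness. That theorem is therefore not contained in ours.

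**Example 3.3** In $\mathbb R^2$ let

$$\varphi(p,q)=(p-1,\;q^3+pq).$$

This map is proper and at most three-to-one, and its only root is $(1,0)$. Its singular points form the parabola $p=-3q^2$. There the range of $\varphi'$ is spanned by $(1,q)$, and

$$\big(\varphi,(1,q)\big)=-(1+q^2)(1+2q^2)\neq0 .$$

So Conditions A and B hold for every sublevel component. Given a bounded set of initial data, MCNM converges from all of them for every sufficiently large gain.

CNM fails from every point of the region $p<-q^2$. Indeed, along (1.2) one has $\varphi(x(t))=e^{-t}\varphi(x_0)$. If $q_0\ne0$, then $q(q^2+p)$ cannot vanish, so $p<-q^2$ as long as the solution exists. But $p=1-(1-p_0)e^{-t}$ would reach zero in finite time. If $q_0=0$, the solution runs along the axis into the singular point $(0,0)$.

The route taken by MCNM for large $\rho$ can be found explicitly. Inequality (2.3) holds on the parabola for $q\ne0$, with $e=(0,1)$ and $\nu$ parallel to $(-q,1)$. So the generalized trajectory follows CNM up to the parabola and then slides along it, with $\dot p=1+2q^2$, to the origin. Since $\dot p\ge1$ for $p\le0$, it enters the half-plane $p>0$ at once. There it follows CNM along $q=0$ to the root.

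For a complex polynomial of degree at least two, Condition B fails in large sublevel sets. In this case an exact Lyapunov function gives a result for every gain.

**Theorem 3.4** *Let $H=\mathbb C$, let $\varphi$ be a nonconstant polynomial, let $Y_0$ be multiplication by a complex number, and let $\rho>0$. Then*

*1) the solution of (1.3) exists on $[0,\infty)$, and $x(t)$ converges to a zero of $\varphi$ or of $\varphi'$;*

*2) if the zeros of $\varphi'$ are simple, the limit is a zero of $\varphi$ for almost all $(x_0,Y_0)\in\mathbb C^2$.*

## 4 Proofs

### 4.1 Proof of Theorem 2.2

Lemmas 4.1 and 4.2 give bounds independent of the gain. Equation (2.1) is then obtained in two parts. Lemma 4.3 shows that $\dot\lambda+\lambda$ is, in the limit, orthogonal to the range of $\varphi'$. Lemmas 4.4 and 4.5 show that $\dot\lambda$ lies in this range.

The ball $B$ is weakly sequentially compact. By Condition A, therefore, $\|\varphi\|$ and $\|\varphi'\|$ are bounded on $B$ by a constant $L$, $\varphi'$ is uniformly continuous on $B$, and the set $\{K'(x):x\in B\}$ is compact in norm. Put $c=\|J^{-1}\|^{-1}$. There is a number $d$ with the following property:

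(∗) *For $x\in B$, an orthonormal system of vectors $\xi$ satisfying $\|\varphi'(x)\xi\|\le c/2$ has at most $d$ elements. The same holds for $\varphi'(x)^*$.*

Indeed, such vectors satisfy $\|K'(x)\xi\|\ge c/2$. Each $K'(x)$ lies within $c/4$ of one of finitely many finite-rank operators $N$. Then $\|N\xi\|\ge c/4$, and the number of vectors is at most $16c^{-2}\operatorname{tr}N^*N$. The argument for the adjoint is the same.

Along a solution of (1.3) write

$$\lambda=\varphi(x),\qquad G=A^*AY+YAA^*-2A^*,$$

so that $\dot\lambda=-AY\lambda$ and $\dot Y=-\rho^2G$.

**Lemma 4.1** *Let $\|Y_0\|\le M$ and $R=M+4/c$. If $x(t)\in B$ on $[0,T]$, then on this interval*

$$\|Y(t)\|^2\le4R^2+2d\rho^2t, \tag{4.1}$$

$$\int_0^T\big(\|AY\|^2+\|YA\|^2\big)\,dt\le(16R^2L^2+4d)\,T. \tag{4.2}$$

**Proof.** If $A$ is replaced by $J$, the equation for $Y$ has the solution

$$Y^0(t)=J^{-1}+e^{-\rho^2tJ^*J}(Y_0-J^{-1})e^{-\rho^2tJJ^*},\qquad\|Y^0(t)\|\le M+2/c.$$

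The difference $Z=Y-Y^0$ vanishes at $t=0$, and $\dot Z+\rho^2(J^*JZ+ZJJ^*)$ is compact. By variation of constants $Z(t)$ is compact. Hence the essential spectrum of $Y^*Y$ lies in $[0,(M+2/c)^2]$, and $Y$ has finitely many singular values $s_i>R$. Choose orthonormal systems $\xi_i$, $\eta_i$ with $Y\xi_i=s_i\eta_i$ and $Y^*\eta_i=s_i\xi_i$, and put

$$a_i=s_i\|A\eta_i\|,\qquad b_i=s_i\|A^*\xi_i\|.$$

Take a smooth function $F$ with $0\le F'\le1$, $F=0$ on $(-\infty,R^2]$, and $F'=1$ on $[4R^2,\infty)$. Put

$$\Theta=\operatorname{tr}F(Y^*Y)=\sum_iF(s_i^2),\qquad \Gamma=\sum_iF'(s_i^2)(a_i^2+b_i^2).$$

Near any given time, some number between $(M+2/c)^2$ and $R^2$ stays outside the spectrum of $Y^*Y$. The spectral projection for the part above this number has finite rank and is $C^1$ in $t$. So $\Theta$ can be differentiated as in the matrix case:

$$\dot\Theta=2\sum_iF'(s_i^2)\,s_i(\dot Y\xi_i,\eta_i)=-2\rho^2\sum_iF'(s_i^2)\big[a_i^2+b_i^2-2s_i(A\eta_i,\xi_i)\big].$$

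Here $2s_i(A\eta_i,\xi_i)\le a_i+b_i$. One has $a^2-a\ge a^2/2$ for $a\ge2$, and $a^2-a\ge a^2/2-1/2$ for all $a$. If $a_i<2$, then $\|A\eta_i\|<2/R\le c/2$. By (∗) this occurs for at most $d$ indices, and the same is true of $b_i<2$. Consequently $\dot\Theta\le\rho^2(2d-\Gamma)$. Since $\Theta(0)=0$,

$$\Theta(t)+\rho^2\int_0^t\Gamma\,ds\le2d\rho^2t. \tag{4.3}$$

This gives (4.1), because $\|Y\|^2\le4R^2+\Theta$.

Now write $Y=Y_1+Y_2$, where $Y_1=\sum_{s_i\ge2R}s_i(\cdot,\xi_i)\eta_i$ and $\|Y_2\|\le2R$. Then $\|AY_1\|^2+\|Y_1A\|^2\le\Gamma$. Hence

$$\|AY\|^2+\|YA\|^2\le16R^2L^2+2\Gamma,$$

and (4.2) follows from (4.3). □

By (4.1), the right-hand side of (1.3) is bounded on bounded time intervals while $x(t)\in B$. So the solution can be continued at least until $x(t)$ reaches the boundary of $B$.

**Lemma 4.2** *Fix $M$ and $T$. Consider all solutions of (1.3), with any gain and $\|Y_0\|\le M$, on intervals $[0,T']\subset[0,T]$ on which $x(t)\in B$. The functions $\lambda(t)$, $x(t)$, $A(t)$ have a common modulus of continuity in norm.*

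**Proof.** By (4.2) the derivatives $\dot\lambda$ are bounded in $L^2$. So the functions $\lambda$ are uniformly Hölder continuous with exponent $1/2$.

Suppose that the assertion fails for $x$. Then there are $\varepsilon>0$ and arcs of trajectories, traversed in times tending to zero, whose endpoints are at least $\varepsilon$ apart. We may assume that their initial points $y_j$ converge weakly to some $y\in B$.

Fix $\sigma\in(0,\varepsilon)$ and choose $z_j$ on the $j$-th arc with $\|z_j-y_j\|=\sigma$. Along a subsequence $z_j$ converges weakly to some $z\in B$. Since $\varphi(z_j)-\varphi(y_j)\to0$,

$$J(z_j-y_j)=\varphi(z_j)-\varphi(y_j)+K(y_j)-K(z_j)\to K(y)-K(z)$$

in norm. Thus $\|z-y\|=\sigma$ and $\varphi(z)=\varphi(y)$. As $\sigma$ is arbitrary, the fibre through $y$ is uncountable, contrary to Condition A.

The assertion for $A$ follows from the uniform continuity of $\varphi'$. □

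**Lemma 4.3** *Let $\rho_j\to\infty$, $\|Y_j(0)\|\le M$, and $x_j(t)\in B$ on $[0,T]$. Then for every $t\in[0,T]$*

$$\Big\|\int_0^tA_j^*(\dot\lambda_j+\lambda_j)\,ds\Big\|\to0. \tag{4.4}$$

**Proof.** Omit the index and put $S=A^*A$, $\tilde S=AA^*$, $X=A^*(AY-I)$. The integrand equals $-X\lambda$. Direct multiplication gives $SX+X\tilde S=SG$. Differentiating $e^{-\sigma S}Xe^{-\sigma\tilde S}$ in $\sigma$, one obtains for every $\tau>0$

$$X=e^{-\tau S}Xe^{-\tau\tilde S}+\int_0^\tau e^{-\sigma S}SG\,e^{-\sigma\tilde S}\,d\sigma. \tag{4.5}$$

One has $\|e^{-\tau S}A^*\|^2=\|Se^{-2\tau S}\|\le1/\tau$. By (4.2), the first term of (4.5) therefore contributes at most $C\tau^{-1/2}$ to (4.4), with $C$ independent of $j$ and $\tau$.

The second term, applied to $\lambda_j(s)$, has the form $\mathcal M_j(s)G_j(s)$ with linear maps $\mathcal M_j(s):L(H)\to H$. For fixed $\tau$ these maps are uniformly bounded, and by Lemma 4.2 they have a common modulus of continuity $\omega_\tau$ in $s$. By Lemma 4.1,

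$$\int_0^T\|G_j\|\,ds\le C,\qquad\Big\|\int_{t_1}^{t_2}G_j\,ds\Big\|=\frac{\|Y_j(t_2)-Y_j(t_1)\|}{\rho_j^2}\le\frac{C}{\rho_j}.$$

Divide $[0,t]$ into $n$ equal parts and replace $\mathcal M_j$ on each part by its value at the left end. The norm in (4.4) is then seen to be at most

$$C\tau^{-1/2}+C\omega_\tau(T/n)+C_\tau n/\rho_j.$$

Let $j$, then $n$, and then $\tau$ tend to infinity. □

The limit curve $x(t)$ will only be known to be continuous, so the ordinary chain rule is not available. The next two lemmas replace it. They adapt the classical proof of Sard's theorem ([9, §3]) and Smale's reduction for Fredholm maps ([13]).

**Lemma 4.4** *Let $H_1$ be a Hilbert space, $g(u,v)$ a real $C^\infty$ function on an open subset of $H_1\times\mathbb R^k$, and $E\subset\mathbb R$ any set. Let $u(t)$, $\gamma(t)$ be differentiable at the points of $E$, and let $v:E\to\mathbb R^k$ be continuous. Suppose that*

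$$\gamma(t)=g(u(t),v(t)),\qquad g_v(u(t),v(t))=0\qquad\text{for } t\in E.$$

*Then $\dot\gamma=g_u\dot u$ on $E$ outside a set of measure zero.*

**Proof.** We use induction on $k$. For $k=0$ the equality holds at all nonisolated points of $E$, and the isolated points are countable. Let $k\ge1$.

Consider first the times at which some derivative of $g$ in $v$, of positive order, is nonzero. Taking one of least order, we find a multi-index $\alpha$, $|\alpha|\ge1$, and an index $i$ such that

$$\partial_v^\alpha g=0,\qquad\partial_{v_i}\partial_v^\alpha g\ne0\qquad\text{at }(u(t),v(t)).$$

Let $E_{\alpha,i}$ be the set of times in $E$ with this property. By the implicit function theorem, each of its points has a relative neighborhood on which $v_i=\psi(u,\hat v)$. Here $\psi$ is smooth and $\hat v$ denotes the other $k-1$ coordinates. Let $\tilde g(u,\hat v)$ be the result of substituting $\psi$ into $g$. At the times considered $g_v=0$, so $\tilde g_{\hat v}=0$ and $\tilde g_u=g_u$. The induction hypothesis applies, and countably many such neighborhoods cover all the sets $E_{\alpha,i}$.

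At any remaining time $t$, all derivatives of $g$ in $v$ of positive order vanish. Changing first $v$ and then $u$, we get, as $s\to t$ in $E$,

$$\gamma(s)-\gamma(t)=(s-t)\,g_u\dot u(t)+o(|s-t|)+O\big(|v(s)-v(t)|^{k+1}\big).$$

If $\dot\gamma(t)\ne g_u\dot u(t)$, there is therefore an integer $m$ such that

$$|s-t|\le m|v(s)-v(t)|^{k+1}\qquad\text{for } s\in E,\ |s-t|\le1/m. \tag{4.6}$$

For fixed $m$, split the times satisfying (4.6) into countably many sets $Z$ of diameter at most $1/m$, each with $v(Z)$ in a unit cube. Divide this cube into $n^k$ equal cubes. By (4.6), $Z$ is covered by $n^k$ sets of diameter at most $m(\sqrt k/n)^{k+1}$. Letting $n\to\infty$ shows that $Z$ has measure zero. □

Near a point $\bar x\in B$ we shall use the following coordinates. Let $H_1$ be the range of $\varphi'(\bar x)$, and identify its kernel with $\mathbb R^k$. Put $u=P(\bar x)\varphi(x)$, and let $v$ be the orthogonal projection of $x$ onto the kernel. By the inverse function theorem $(u,v)$ are smooth local coordinates. In them

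$$\varphi=u+g(u,v), \tag{4.7}$$

where $g$ takes values in the $k$-dimensional space $H_1^\perp$. The kernels of $\varphi'$ and $g_v$ have the same dimension.

**Lemma 4.5** *If $x:[0,T]\to B$ is continuous and $\lambda=\varphi(x)$ is absolutely continuous, then $\dot\lambda(t)$ lies in the range of $\varphi'(x(t))$ for almost all $t$.*

**Proof.** Let $E_k$ be the set of $t\in(0,T)$ at which $\dot\lambda$ exists and $\dim\ker\varphi'(x(t))=k$. On $E_0$ the range is $H$.

For $k\ge1$ take $t_0\in E_k$ and use (4.7) at $\bar x=x(t_0)$. At the times of $E_k$ near $t_0$ one has $g_v=0$. The functions $u(t)$ and $g(u(t),v(t))$ are fixed projections of $\lambda(t)$, so they are differentiable at these times. Lemma 4.4, applied to each component of $g$, gives $\dot\lambda=\dot u+g_u\dot u$ at almost all of them. This vector lies in the range of $\varphi'$. Countably many such neighborhoods cover $E_k$. □

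**Lemma 4.6** *Under the assumptions of Lemma 4.3, let $x_j(0)\to x_0$. Then a subsequence of $x_j$ converges in norm, uniformly on $[0,T]$, to a generalized Newton trajectory.*

**Proof.** By Lemma 4.2 and a diagonal choice over rational times, we may assume that $x_j(t)$ converges weakly to $x(t)$ for every $t$. The limit has the same modulus of continuity in norm. Put $\lambda=\varphi(x)$ and $A=\varphi'(x)$.

By Condition A and equicontinuity, $K(x_j)\to K(x)$ and $A_j\to A$ in norm, uniformly in $t$. In particular $\lambda_j(t)\to\lambda(t)$ weakly. Since $\dot\lambda_j$ is bounded in $L^2(0,T;H)$, the function $\lambda$ is absolutely continuous and

$$z_j:=(\dot\lambda_j+\lambda_j)-(\dot\lambda+\lambda)\to0\quad\text{weakly in }L^2(0,T;H).$$

In (4.4) one may replace $A_j$ by $A$. Passing to the weak limit gives $A^*(\dot\lambda+\lambda)=0$ almost everywhere, that is, $P(x)(\dot\lambda+\lambda)=0$. By Lemma 4.5, $P(x)\dot\lambda=\dot\lambda$. This proves (2.1).

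It remains to prove convergence in norm. By (4.4), $\int_0^tA^*z_j\,ds\to0$ in norm. The map $z\mapsto\int_0^tK'(x(s))^*z(s)\,ds$ from $L^2$ to $H$ is compact, because its kernel is a uniform limit of step functions with compact values. Since $A^*=J^*+K'(x)^*$, it follows that $r_j(t):=\int_0^tz_j\,ds\to0$ in norm. The functions $r_j$ are uniformly bounded, so

$$\lambda_j(t)-\lambda(t)=e^{-t}\big(\lambda_j(0)-\lambda(0)\big)+r_j(t)-\int_0^te^{s-t}r_j(s)\,ds\to0.$$

Hence $x_j=J^{-1}(\lambda_j-K(x_j))$ converges in norm at every $t$, and uniformly by equicontinuity. □

We now prove the theorem. Suppose that 1) fails. Then, along a subsequence, $x_j$ first reaches the boundary of $B$ at times $T_j\to T_*\le T$. Lemma 4.2 gives $T_*>0$. By Lemma 4.6 and a diagonal choice, we may assume that $x_j$ converges on compact subintervals of $[0,T_*)$ to a generalized Newton trajectory. This trajectory lies in the closed set $D$. By Lemma 4.2 it has a limit at $T_*$, which is also the limit of $x_j(T_j)$. So $D$ meets the boundary of $B$, a contradiction.

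Statement 2) follows from 1), Lemma 4.6 and another diagonal choice.

For 3), note that $\|A^*\lambda\|\le L\|P(x)\lambda\|$. By (2.2) there are $t_i\to\infty$ at which $A^*\lambda\to0$. We may assume that $x(t_i)$ converges weakly to some $\bar x$. Then $\lambda(t_i)$ converges weakly, and $K'(x(t_i))^*\lambda(t_i)$ converges in norm. Hence $J^*\lambda(t_i)$ converges in norm, and so does $x(t_i)=J^{-1}(\lambda(t_i)-K(x(t_i)))$. Thus $\bar x\in D$ and $\bar x$ is stationary. □

### 4.2 Proof of Theorem 2.3

Choose the sign of $\nu$ so that both factors in (2.3) are positive. Write (4.7) as $\varphi=u+g(u,v)\nu$ with real $g$ and $v$. At $\bar x$ one has

$$g_u=0,\qquad g_v=0,\qquad g>0,\qquad g_{vv}=\big(\nu,\varphi''(\bar x)(e,e)\big)>0.$$

So near $\bar x$ the singular set $\{g_v=0\}$ is a smooth graph $v=\psi(u)$. Put $g_0(u)=g(u,\psi(u))$. The function $h=g-g_0$ is nonnegative and vanishes exactly on $\Sigma$.

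Wherever $h>0$, equation (2.1) reads $\dot\lambda=-\lambda$, and therefore $\dot h=-g+g_0'(u)u$. This is negative in a neighborhood of $\bar x$. Hence $h$ cannot become positive after it has vanished, which proves 2).

Before reaching $\Sigma$, the trajectory is the unique solution of (1.2). On $\Sigma$ one has $\lambda=u+g_0(u)\nu$, and $P$ is the projection onto the tangent space of the graph of $g_0$. So (2.1) becomes an equation for $u$ with a smooth right-hand side. This proves 1). □

### 4.3 Proofs of Theorems 3.1, 3.4

**Proof of Theorem 3.1.** Suppose that the conclusion fails for solutions $(x_j,Y_j)$ with $\rho_j\to\infty$, $x_j(0)\in D_0$ and $\|Y_j(0)\|\le M$. By Theorem 2.2 we may assume that $x_j$ converges to a generalized Newton trajectory with a stationary limit point $x^*\in D$. By Condition B the point $x^*$ is nonsingular, so $\varphi(x^*)=0$.

Choose a closed ball $U\subset B$ with center $x^*$ and radius $\delta$, and constants $\beta$, $\kappa$, such that on $U$

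$$\|\varphi'(x)^{-1}\|\le\beta,\qquad\|\varphi''(x)\|\le\kappa,\qquad\|x-x^*\|\le\beta\|\varphi(x)\|. \tag{4.8}$$

At some time $t_0$ the limit trajectory is in $U$ with $\beta\|\lambda(t_0)\|<\delta/2$. By (2.2) and (4.8), it remains within $\delta/2$ of $x^*$ afterwards. Hence, for large $j$,

$$x_j(t)\in U,\qquad\beta\|\lambda_j(t)\|<\delta/2\qquad\text{on }[t_0,t_0+2]. \tag{4.9}$$

Omit the index $j$. Let $t_1>t_0+2$ be the first later time at which $x(t)$ reaches the boundary of $U$, with $t_1=\infty$ if there is none. On $[t_0,t_1)$ we estimate $Y$ and $\Lambda=AY-I$ as in [1] and [11], allowing for the fact that $Y(t_0)$ may be large.

Put $\mu=2\rho^2/\beta^2$. Suppose that $\dot Z=-\rho^2(S_1Z+ZS_2)+W$ with self-adjoint $S_1(t),S_2(t)\ge\beta^{-2}I$. The left and right evolution operators from $s$ to $t$ each have norm at most $e^{-\mu(t-s)/2}$. So

$$\|Z(t)\|\le e^{-\mu(t-s)}\|Z(s)\|+\int_s^te^{-\mu(t-\sigma)}\|W(\sigma)\|\,d\sigma. \tag{4.10}$$

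Apply this to $Z=Y$ and $W=2\rho^2A^*$. By (4.1), $\|Y(t_0)\|=O(\rho)$. For large $\rho$ it follows that

$$\|Y(t)\|\le M_1:=1+\beta^2L\qquad\text{on }[t_0+1,t_1).$$

Next, $\dot\Lambda=-\rho^2(AA^*\Lambda+\Lambda AA^*)+\dot AY$, and $\|\dot AY\|\le\kappa M_1^2\|\lambda\|$ on this interval. By (4.10),

$$\|\Lambda(t)\|\le(LM_1+1)e^{-\mu(t-t_0-1)}+\kappa M_1^2\int_{t_0+1}^te^{-\mu(t-s)}\|\lambda(s)\|\,ds. \tag{4.11}$$

Since $\|\lambda\|\le L$, for large $\rho$ one has $\|\Lambda\|\le1/2$ on $[t_0+2,t_1)$. The equation $\dot\lambda=-\lambda-\Lambda\lambda$ gives

$$\|\lambda(t)\|\le\|\lambda(t_0+2)\|\exp\Big(-\int_{t_0+2}^t(1-\|\Lambda(s)\|)\,ds\Big). \tag{4.12}$$

By (4.8), (4.9) and (4.12), $x(t)$ stays within $\delta/2$ of $x^*$. Thus $t_1=\infty$ and $\|\lambda\|=O(e^{-t/2})$. Now (4.11) gives $\|\Lambda\|=O(e^{-t/2})$, and then (4.12) gives $\|\lambda\|=O(e^{-t})$. Together with (4.8) and $Y=A^{-1}(I+\Lambda)$, this yields (3.1). So 1) and 2) hold for large $j$, a contradiction.

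For the converse, let $x_0\in D$ be singular and stationary, and let $Y_0$ be the Moore–Penrose inverse of $A=\varphi'(x_0)$. Then $A^*AY_0=Y_0AA^*=A^*$ and $Y_0\varphi(x_0)=0$. So $(x_0,Y_0)$ is an equilibrium of (1.3) for every $\rho$, and 2) fails. □

**Proof of Theorem 3.4.** The system becomes

$$\dot x=-Y\varphi(x),\qquad\dot Y=2\rho^2\,\overline{\varphi'(x)}\,\big(1-\varphi'(x)Y\big).$$

With $w=\varphi'(x)Y$ one has

$$\frac{d}{dt}|\varphi|^2=-2|\varphi|^2\operatorname{Re}w,\qquad\frac{d}{dt}|Y|^2=4\rho^2(\operatorname{Re}w-|w|^2)\le\rho^2.$$

Therefore the function $V=|\varphi(x)|^2\exp\big(|Y|^2/(2\rho^2)\big)$ satisfies

$$\dot V=-2|\varphi'(x)Y|^2\,V. \tag{4.13}$$

So $x(t)$ is bounded and the solution exists for all $t\ge0$. If $\varphi(x(t))\to0$, then $x(t)$ converges to one of the finitely many roots.

Otherwise the bound on $V$ shows that the solution has a limit point $(\bar x,\bar Y)$ with $\varphi(\bar x)\ne0$. Along the solution issuing from any such point, $V$ is a positive constant. By (4.13), $\varphi'(x)Y\equiv0$ there. If $Y\ne0$ at some moment, then $\varphi'(x)=0$ on a time interval. Then $x$ is constant on that interval, contrary to $\dot x=-Y\varphi(x)\neq0$. Thus $Y\equiv0$, and the second equation gives $\varphi'(\bar x)=0$.

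There are finitely many such points $(\bar x,0)$, so each is isolated in the limit set. The solution converges to an isolated limit point, since otherwise it would cross every small sphere around that point at arbitrarily large times. This proves 1).

The linearization at $(\bar x,0)$ is equivalent to

$$\ddot\xi=-2\rho^2\varphi(\bar x)\,\overline{\varphi''(\bar x)}\;\overline{\xi}.$$

The real linear map $\xi\mapsto\zeta\overline{\xi}$ has eigenvalues $\pm|\zeta|$. So the linearization has a positive eigenvalue when $\varphi(\bar x)\varphi''(\bar x)\ne0$.

By the center-stable manifold theorem ([12, Theorem III.7], applied to the time-one map), the points whose forward orbits stay sufficiently near such an equilibrium lie on a $C^1$ submanifold of positive codimension. Every solution that converges to the equilibrium lies on this submanifold at some integer time. The time-$n$ maps are diffeomorphisms onto their images, so the initial data of these solutions form a set of measure zero. This proves 2). □
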